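# Incremental Interventions on Time to Treatment and the Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

## Abstract

We study interventions that transform the hazard of treatment initiation pointwise, when the confounders change over time and the hazard function and the outcome are only assumed bounded. We show that the causal effect has a uniformly consistent estimator if and only if the intervention is incremental and the covariate process has an averaging property. This property holds whenever the covariates at two different times have a joint density. For every covariate process, one sequence of widths determines the required sample size up to a polynomial. For $d\ge(\log n)^2$ independent binary covariates that fluctuate over time, the minimax risk is of order $\min\{1,(\log d/\log n)^{1/2}\}$. A fixed accuracy therefore needs a sample size polynomial in $d$, whereas it needs an exponential one if the same covariates are frozen at baseline. For a fixed number $d$ of continuous covariates with Hurst index $H$, recorded at $K$ visits, the minimax rate is $n^{-1/2}+n^{-1/(1+Hd)}+K^{-1/2}$. No Markov property is required of the covariates or the outcome.

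## 1 Introduction

An intervention on time to treatment may fix that time, draw it from a chosen distribution, or modify the hazard at which treatment is started in practice. Incremental interventions are of the last kind. Kennedy (2019) introduced them for binary treatments, and Ying, Zhao and Xu (2025) defined a continuous-time version that multiplies the hazard by a given factor. Zhao, Ying and Xu (2026) obtained efficient inference for this estimand with baseline covariates. Rytgaard and van der Laan (2025) developed efficiency theory for intensity scaling in event history data.

The usual argument for these interventions is that they need no positivity assumption. Observational studies, however, face a second obstacle. Robins and Ritov (1997) showed that with a continuous confounder, no estimator of an average treatment effect is uniformly consistent unless the propensity score or the outcome regression is restricted. With a discrete confounder of unknown distribution, the sample size must be nearly proportional to its number of values (Zeng et al., 2024), which is exponential in the number of covariates. The existing theory of incremental effects accordingly relies on a correct model or on rate conditions. For instance, Zhao et al. (2026) require the cumulative hazard to be estimated faster than $n^{-1/4}$.

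As an example, suppose that physicians start a therapy in response to a patient's current symptoms and laboratory values. Their behavior may involve thresholds and interactions of any order, and the outcome may depend on the entire course of the disease. We would like to know which policy questions can still be answered, and from how many patients.

In this paper we answer both questions. Theorem 1 shows that, among pointwise transformations of the hazard, only the incremental ones can escape the Robins–Ritov obstruction. It also identifies exactly the covariate processes for which they do. Theorem 2 gives the sample size for every covariate process, up to a polynomial. Theorem 3 shows that fluctuation of the covariates replaces exponential dependence on their number by polynomial dependence. Theorems 4 and 5 give inference and exact rates for continuous covariates.

The mechanism is that incremental weights involve the unknown hazard only through its integral along the subject's path, a simplification noted by Rytgaard and van der Laan (2025). When the covariates move, the part of the hazard that cannot be learned cancels in this integral. Such cancellation is well known in analysis and probability (Kipnis and Varadhan, 1986; Golse et al., 1988; Davie, 2007; Catellier and Gubinelli, 2016). Related gains appear in policy evaluation for diffusions with smooth coefficients (Mou, 2025) and in learning Boolean functions from random walks (Bshouty et al., 2005). We show that it is both necessary and sufficient for estimating these causal effects without models, and we determine the resulting rates.

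## 2 Incremental intervention and effect

We scale follow-up to $[0,1]$. Let $L=(L_t)_{0\le t\le1}$ be the covariate path that a subject would follow if untreated. It is right-continuous with values in a Polish space, and $Q$ denotes its law. The state $L_t$ may include summaries of the past, such as lagged values or cumulative exposures.

Let $T$ be the time to treatment, $U=T\wedge1$ and $\Delta=1(T<1)$. Let $Y_t$ be the potential outcome under treatment at time $t$, with $Y_1$ corresponding to no treatment. We observe $n$ independent copies of $O=(Y,Z)$, where $Z=(U,\Delta,(L_t)_{t\le U})$.

**Assumption 1 (Consistency).** $Y=Y_U$.

**Assumption 2 (No Unmeasured Confounding).** Given $L$ and $(Y_t)_{t\le 1}$, the hazard of $T$ is $\lambda(t,L_t)$ for a measurable function $\lambda$.

**Assumption 3 (Boundedness).** $|Y_t|\le1$ and $b\le\lambda\le B$, for given $0\le b<B<\infty$.

Let $\mathcal P(Q)$ be the set of laws of $O$ that satisfy these assumptions. The conditional law of $Y$ given $Z$ is an arbitrary law on $[-1,1]$, because $Y_t$ can be any function of the path up to $t$ and of independent noise.

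A *regime* replaces $\lambda(t,l)$ by $\lambda^*(t,l)=G\{t,l,\lambda(t,l)\}$. Here $G$ is a known measurable function, continuous in its last argument, and $0\le G(t,l,z)\le\bar\theta z$ for $z\in[b,B]$ and some $\bar\theta\ge1$. When $b>0$ this includes bounded prespecified hazards, additive increases, and floors or caps on the hazard. Write $S=(U,L_U)$. By the likelihood ratio argument of Ying et al. (2025), the mean outcome under the regime is
$$
\psi(G)=E(YW),\qquad W=\Big\{\frac{\lambda^*(S)}{\lambda(S)}\Big\}^{\Delta}\exp\Big\{-\int_0^U(\lambda^*-\lambda)(t,L_t)\,dt\Big\}.
$$

Let $\nu(dt,dl)=dt\,\mathrm{pr}(L_t\in dl)$. The regime is *incremental* if $G(t,l,z)=\theta(t,l)z$ for all $z$ and $\nu$-almost every $(t,l)$. We then write $\psi(\theta)$. The choice $\theta=0$ is the regime "never treat". We study the minimax risk
$$
R_n=\inf_{\hat\psi}\sup_{P\in\mathcal P(Q)}E_P|\hat\psi-\psi(G)| .
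$$

Constants $c,C>0$ may change from line to line. They depend only on $b,B,\bar\theta$ and on the constants in the assumptions of the result at hand.

## 3 Characterization of estimable effects

For a function $f(t,l)$ let $If=\int_0^1f(t,L_t)\,dt$. For $N\ge1$ define
$$
\delta_N=\inf_{\mathcal V}\ \sup\big\{E|If|:\ |f|\le1,\ f\perp\mathcal V\big\},
$$
where $\mathcal V$ ranges over subspaces of $L^2(\nu)$ of dimension at most $N$. This Gelfand width measures how much of a bounded hazard can survive integration along a path once $N$ features have been accounted for. We call $L$ *averaging* if $\delta_N\to0$.

Our first estimator is an inverse probability weighted (IPW) one. Let $h(l)$ be a vector of $N$ features and put $D=\Delta\{\theta(S)-1\}$. Let $\Omega(t)$ be the orthogonal projection in $\mathbb R^n$ onto the column space of the matrix with rows $1(U_i\ge t)h(L_{i,t})^\top$. Define
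$$
\hat\psi_h=\frac1n\sum_{i=1}^nY_i\,\theta(S_i)^{\Delta_i}e^{-\hat A_i},\qquad \hat A_i=\sum_{j=1}^n\Omega_{ij}(U_j)D_j, \tag{1}
$$
with $\hat A_i$ truncated to $[-\bar\theta B,\bar\theta B]$.

For constant $\theta$, the untruncated $\hat A_i$ is $\theta-1$ times the cumulative hazard fitted by the additive regression of Aalen (1980). Ryalen et al. (2019) studied weights of this type under an additive hazard model, which we do not assume. Let $\hat\psi_{\rm NA}$ be (1) when $h$ lists the cell indicators of a finite partition. We take partitions that are nested in $n$, generate the Borel sets, and have $o(n)$ cells. This amounts to a stratified Nelson–Aalen fit and does not use $Q$.

**Theorem 1 (Characterization).** *Suppose that, for $\nu$-almost every $(t,l)$, the map $G(t,l,\cdot)$ is not the identity. Then $R_n\to0$ if and only if $G$ is incremental and $L$ is averaging.*

*If $L$ is averaging, then $\sup_{P\in\mathcal P(Q)}E_P|\hat\psi_{\rm NA}-\psi(\theta)|\to0$ for every incremental regime.*

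The negative part holds even when $Q$ is known and $b>0$, so it is unrelated to positivity. The following corollary makes the averaging condition concrete.

**Corollary 1.** *If, for almost every $(s,t)$, the law of $(L_s,L_t)$ is absolutely continuous with respect to the product of its marginals, then $L$ is averaging. If $L_t$ includes a baseline covariate with a continuous distribution, then $\delta_N=1$ for all $N$.*

Thus rough paths are not needed. Straight lines with a jointly continuous random intercept and slope are averaging. The second statement recovers the Robins–Ritov obstruction, and it marks the scope of our positive results: dependence of the hazard on a continuous covariate that never moves still needs a model.

**Theorem 2 (Sample Size).** *For every incremental regime, every $Q$, and all $n,N\ge1$,*
$$
R_n\le C\{\delta_N+(N/n)^{1/4}\}.
$$
*If $|\theta-1|\ge\kappa>0$, then also*
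$$
R_n\ge c\,\delta_N\qquad\text{whenever}\qquad n\le c\,\delta_NN^{1/2}.
$$
*The constants do not depend on $Q$ or on the state space.*

For $0<\epsilon\le1$, let $n(\epsilon)$ be the least $n$ with $R_n\le\epsilon$, and let $N(\epsilon)$ be the least $N$ with $\delta_N\le\epsilon$. When $|\theta-1|\ge\kappa$, Theorem 2 gives
$$
c\,\epsilon\,N(C\epsilon)^{1/2}\le n(\epsilon)\le C\epsilon^{-4}N(c\epsilon).
$$
The proofs are in Sections S1.2–S1.4 of the Supplementary Material. The estimator behind Theorem 2 uses $Q$ and is not meant for computation. The estimators in the next two sections are explicit and do not use $Q$.

## 4 Estimation with many covariates

**Assumption 4 (Fluctuating Covariates).** The process $L$ has $d$ coordinates. For some $c_0\in(0,1)$, the largest canonical correlation between $L_s$ and $L_t$ is at most $e^{-c_0|t-s|}$, and one of the following holds.

- **4a.** The coordinates are independent $\{-1,1\}$-valued processes with $|EL_{t,j}|\le1-c_0$.
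- **4b.** $L$ is Gaussian and $\mathrm{var}(L_t)$ is nonsingular for every $t$.

Neither case requires stationarity or a Markov property, and 4b allows arbitrary correlation between coordinates. The constants in this section do not depend on $d$.

**Theorem 3 (Polynomial Dependence on Dimension).** *Under Assumptions 1–4, let $h$ list the monomials of degree at most $k$, where $k\ge1$. Then*
$$
E|\hat\psi_h-\psi(\theta)|\le C\{k^{-1/2}+(Cd)^kn^{-1/2}\}. \tag{2}
$$
*If $|\theta-1|\ge\kappa>0$, $n\ge3$ and $d\ge(\log n)^2$, then, with $Q$ ranging over the laws in case 4a,*
$$
\inf_{\hat\psi}\ \sup_Q\sup_{P\in\mathcal P(Q)}E_P|\hat\psi-\psi(\theta)|\asymp\min\Big\{1,\Big(\frac{\log d}{\log n}\Big)^{1/2}\Big\}.
$$
*The estimator (1) attains this rate with $k=\max\{1,\lfloor\log n/(8\log d)\rfloor\}$.*

The proof is in Section S1.5. It uses low-degree approximation in the manner of Linial et al. (1993), but of a weighted outcome regression. The hazard itself need not be close to any low-degree polynomial.

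For large $d$, a small fixed accuracy $\epsilon$ thus takes $d^{\Theta(1/\epsilon^2)}$ subjects, and uniform consistency is possible exactly when $d=n^{o(1)}$. If instead $L$ is constant in time and uniform on $\{-1,1\}^d$, the same proof gives $R_n\ge c$ for all $n\le c2^{d/2}$.

## 5 Exact rates and inference

We now fix $d$ and $H\in(0,1]$, and let constants depend on them. The covariates are updated at $K\in\{1,2,\dots,\infty\}$ visits. Put $[t]=\lfloor Kt\rfloor/K$, with $[t]=t$ when $K=\infty$. The intervention acts on a bounded range of covariate values: $\theta=1$ outside $\mathcal X=[0,1]^d$. The process itself may leave $\mathcal X$.

Cut $\mathcal X$ into $J^d$ equal cubes. Let $\Pi_J$ be the orthogonal projection in $L^2(\mathcal X,dl)$ onto piecewise polynomials of degree at most $q=\lfloor1/H\rfloor$, applied at each $t$. Denote its kernel by $\pi_J$, extended by zero outside $\mathcal X\times\mathcal X$.

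**Assumption 5 (Hurst Index).** For constants $c_0,C_0>0$:

- **5a.** $L_t\in\mathbb R^d$ has a density $p_t$ with $c_0\le p_t\le C_0$ on $\mathcal X$.
- **5b.** $E(If)^2\le C_0(J^{-1/H}+K^{-1})\iint f^2\,dl\,dt$ for every $J$ and every $f$ that vanishes outside $\mathcal X$ and has $\Pi_Jf=0$.
- **5c.** $E|L_t-L_s|\le C_0|[t]-[s]|^H$.

Section S1.8 verifies 5b for a nondegenerate Gaussian process plus an arbitrary independent process. All three conditions hold for nondegenerate Gaussian random intercepts and slopes ($H=1$), for the stationary Ornstein–Uhlenbeck process ($H=1/2$), and for fractional Brownian motion with an independent Gaussian starting point.

The estimator below is a second-order correction of IPW, in the tradition of Robins et al. (2008). For $s=(t,l)$ put $k_J(s,O)=1(U\ge t)\pi_J(l,L_t)$, and take $J=\lceil n^{H/(1+Hd)}\rceil$. Split the sample into four equal folds, discarding at most three subjects. Let $P_n^{(a)}$ denote the average over $O'$ in fold $a$, with primes marking quantities computed from $O'$. Define in turn
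$$
\hat\rho(s)=P_n^{(1)}k_J(s,O'),\qquad \hat A(O)=P_n^{(2)}\frac{D'k_J(S',O)}{\hat\rho(S')},
$$
$$
V=Y\theta(S)^\Delta e^{-\hat A(O)},\qquad \hat m(s)=\frac{P_n^{(3)}V'k_J(s,O')}{\hat\rho(s)}.
$$
Before further use, truncate $\hat\rho$ to $[c_0e^{-B},C_0]$, $\hat A$ to $[-\bar\theta B,\bar\theta B]$, and $\hat m$ to $[-\bar\theta e^{\bar\theta B},\bar\theta e^{\bar\theta B}]$. Then average
$$
F(O,O')=V\{1+\hat A(O)\}-D'\hat m(S')-\frac{D'k_{J^2}(S',O)}{\hat\rho(S')}\{V-\hat m(S')\} \tag{3}
$$
over ordered pairs of distinct subjects in fold 4. Let $\hat\psi_{\rm cf}$ be the mean of the four estimates obtained by rotating the folds. The last term of (3) matches each treated subject to subjects who are at risk at that moment and have nearly the same covariates.

Let $m_0(t,l)=E(YW\mid L_t=l,U\ge t)$, and define
$$
\phi=YW-Dm_0(S)+\int_0^U\{(\theta-1)\lambda m_0\}(t,L_t)\,dt ,
$$
which is bounded and has mean $\psi(\theta)$. Estimate its value for subject $i$ by
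$$
\hat\phi_i=V_i-D_i\hat m(S_i)+\operatorname*{mean}_{j\ne i}\frac{D_j\hat m(S_j)k_J(S_j,O_i)}{\hat\rho(S_j)},
$$
using the rotation in which $i$ and $j$ belong to fold 4. Let $\hat\sigma^2$ be the sample variance of the $\hat\phi_i$.

**Theorem 4 (Uniform Linear Expansion).** *Under Assumptions 1–3, 5a and 5b,*
$$
E\Big|\hat\psi_{\rm cf}-\frac1n\sum_{i=1}^n\phi(O_i)\Big|\le C\big\{n^{-1/(1+Hd)}+K^{-1/2}\big\}.
$$
*If $Hd<1$ and $n/K\to0$, the interval $\hat\psi_{\rm cf}\pm z_{1-\alpha/2}\,\hat\sigma/\sqrt n$ has coverage tending to $1-\alpha$, uniformly over such laws with $\mathrm{var}(\phi)$ bounded away from zero.*

**Theorem 5 (Minimax Rate).** *Let $Q$ be any law satisfying Assumption 5, and let $|\theta-1|\ge\kappa>0$ on $[0,1]\times\mathcal X$. Then*
$$
R_n\asymp n^{-1/2}+n^{-1/(1+Hd)}+K^{-1/2}.
$$

The proofs are in Sections S1.6 and S1.7. The lower bound holds for each single known $Q$, and the estimator does not use $Q$. Knowing the covariate dynamics therefore does not improve the rate. Under continuous monitoring, the rate $n^{-1/2}$ is attainable exactly when $Hd\le1$. At the other extreme, $K=1$ is the setting of baseline covariates, and the risk does not tend to zero. We do not claim that $\phi$ attains the semiparametric efficiency bound.

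---

# Supplementary Material

## S1 Proofs of Theorems

### S1.1 Notation

| Notation | Description |
|---|---|
| $\langle\cdot,\cdot\rangle$, $\lVert\cdot\rVert$, $\lVert\cdot\rVert_1$ | Inner product and norm of $L^2(\nu)$, and norm of $L^1(\nu)$ |
| $\lVert X\rVert_P$ | $(EX^2)^{1/2}$ for one subject, with any fitted functions held fixed |
| $Af$ | $\int_0^Uf(t,L_t)\,dt$ |
| $\beta$ | $(\theta-1)\lambda$, so that $W=\theta(S)^\Delta e^{-A\beta}$ |
| $g_V(t,l)$ | $E\{V1(U\ge t)\mid L_t=l\}$, for a bounded $V=V(O)$ |
| $r(t,l)$ | $\mathrm{pr}(U\ge t\mid L_t=l)$, which lies in $[e^{-B},1]$ |
| $m_V$ | $g_V/r$ |
| $\mathcal G$ | The set of all $g_V$ with $\lvert V\rvert\le1$ and $P\in\mathcal P(Q)$ |

Fubini's theorem and Assumption 2 give
$$
E(VAf)=\langle g_V,f\rangle,\qquad E\{\Delta f(S)\}=\langle\lambda r,f\rangle. \tag{S1}
$$
Given $L$, the variable $U$ has density at most $B$ on $[0,1)$ and an atom at $1$. Hence
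$$
\|Af\|_P^2\le(B+1)\sup_{u\le1}\|I(f1_{t\le u})\|_P^2. \tag{S2}
$$

For the lower bounds, let $P_0$ be the law of $Z$ under the constant hazard $\lambda_0=(b+B)/2$, with expectation $E_0$. Under hazard $\lambda$, the density of $Z$ with respect to $P_0$ is $\ell_\lambda=\{\lambda(S)/\lambda_0\}^\Delta e^{-A(\lambda-\lambda_0)}$. Take $Y\in\{-1,1\}$, and use as dominating measure the product of $P_0$ and a fair sign. Whenever $|\mu(Z)|\le\ell_\lambda$,
$$
\ell_\lambda+y\mu\ \text{ is the density of a member of }\mathcal P(Q),\ \text{ with }\ \psi=E_0(W\mu). \tag{S3}
$$
If $Y$ is independent of $Z$, then $\psi=E(Y)$ because $E(W)=1$. Comparing the two means $\pm n^{-1/2}/4$ therefore gives
$$
R_n\ge cn^{-1/2}. \tag{S4}
$$

We use four lemmas, which are proved in Section S2.

**Lemma 1.** *If $\delta_N<\epsilon<1/2$, then $\mathcal G$ contains a $C\epsilon$-net in $L^1(\nu)$ whose size $M$ satisfies $\log(2M)\le CN/\epsilon^2$.*

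**Lemma 2.** *For each $t$, let $e(t,\cdot)$ be the residual of the least squares projection of $\beta(t,\cdot)$ on the span of $h$, under the law of $L_t$ given $U\ge t$. Let $\mathbf e(t)\in\mathbb R^n$ have entries $1(U_i\ge t)e(t,L_{i,t})$. Then*
$$
E|\hat\psi_h-\psi(\theta)|\le C\Big\{(N/n)^{1/2}+E|Ae|+n^{-1/2}\int_0^1E|\Omega(t)\mathbf e(t)|\,dt\Big\}.
$$
*Moreover, with $V=\mathrm{sgn}(Ae)$, we have $E|Ae|=\langle r(m_V-\tilde m),e\rangle$ for every $\tilde m\in L^2(\nu)$ that lies in the span of $h$ at each $t$.*

In the next two lemmas, $\mathcal D=\{(t,l):|\theta(t,l)-1|\ge\kappa\}$.

**Lemma 3.** *Let $\zeta$ be a standard Gaussian vector of any finite dimension, independent of $L$. Let $\zeta\mapsto f_\zeta$ be odd, with $|f_\zeta|\le1_{\mathcal D}$. Suppose that $E|If_\zeta|\ge2\epsilon>0$ and that, for all $\zeta,\zeta'$,*
$$
\|f_\zeta-f_{\zeta'}\|+\epsilon^{-1}\|I(f_\zeta-f_{\zeta'})\|_P\le\varrho|\zeta-\zeta'| .
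$$
*Then $R_n\ge c\epsilon$ whenever $n\varrho\le c$.*

**Lemma 4.** *Let $f_1,\dots,f_N$ satisfy $|f_j|\le1_{\mathcal D}$, $E|If_j|\ge\delta>0$, and $\|\sum_ja_jf_j\|\le|a|$ for all $a\in\mathbb R^N$. Then $R_n\ge c\delta$ whenever $n\le c\delta N^{1/2}$.*

### S1.2 Proof of Theorem 1

*The regime must be incremental.* Fix $z_1,z_2\in(b,B]$, and put $\theta_j=G(\cdot,\cdot,z_j)/z_j$ and $s_k(t)=(-1)^{\lfloor kt\rfloor}$. Let $\lambda_k$ equal $z_1$ where $s_k=1$ and $z_2$ elsewhere, and let $W_k$ be its weight.

The functions $s_k$ converge weakly to zero in $L^2[0,1]$. On every path, the exponential factor in $W_k$ therefore converges boundedly to
$$
w=\exp\big[-\tfrac12A\{(\theta_1-1)z_1+(\theta_2-1)z_2\}\big].
$$
It follows that $W_k=\bar W+s_k(U)X+o(1)$ in $L^2(P_0)$, where $\bar W$ does not depend on $k$ and $X=\Delta w\,(\theta_1-\theta_2)(S)/2$. Given $L$, the variable $U$ has a density on $[0,1)$. Hence $s_k(U)X\to0$ weakly in $L^2(P_0)$.

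For a sufficiently small $a>0$, (S3) provides densities $p_k^\pm=\ell_{\lambda_k}\pm a\,y\,s_k(U)X$. Their effects converge to $\pm aE_0X^2$. Pass to a subsequence along which $\ell_{\lambda_k}$ converges weakly. Then $p_k^+$ and $p_k^-$ have the same weak limit. For fixed $n$, so do their $n$-fold products, because these are uniformly bounded and product test functions span a dense set.

Any estimator may be truncated to $[-1,1]$, and then the difference between its expectations under the two products tends to zero. Thus $R_n\ge aE_0X^2$ for every $n$. If $R_n\to0$, then $\theta_1=\theta_2$ $\nu$-almost everywhere. Taking $z_2=B$ and $z_1$ rational, and using continuity in $z$, shows that $G$ is incremental.

*The process must be averaging.* Now $\theta\ne1$ almost everywhere. Suppose that $\delta_N>2\delta>0$ for every $N$. Choose successively $f_j$ orthogonal to $f_1,\dots,f_{j-1}$, with $|f_j|\le1$ and $E|If_j|\ge2\delta$. Choose $\kappa$ so that $\nu(\mathcal D^c)\le\delta$. The functions $f_j1_{\mathcal D}$ satisfy the conditions of Lemma 4 for arbitrarily large $N$. Hence $R_n\ge c\delta$ for every $n$.

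*Sufficiency.* Suppose $\delta_N\to0$, and apply Lemma 2 with cell indicators. Here $e$ is bounded. Conditionally on who is at risk at $t$ and on their cells, the entries of $\mathbf e(t)$ are independent and centered. Thus
$$
E|\Omega(t)\mathbf e(t)|^2\le CE\operatorname{tr}\Omega(t)=o(n).
$$

By Lemma 1, $\mathcal G$ is totally bounded in $L^1(\nu)$. So is the set of all $m_V=g_V/r$, since $r\in\mathcal G$ and $r\ge e^{-B}$. Let $\tilde m$ be the conditional expectation of $m_V$ under $\nu$ given time and cell. These conditional expectations are contractions, and they converge to the identity by martingale convergence. The convergence is therefore uniform on totally bounded sets. Hence $E|Ae|\le C\|m_V-\tilde m\|_1\to0$ uniformly over $\mathcal P(Q)$. ∎

### S1.3 Proof of Corollary 1

Under the first condition, $E(If)^2=\iint f(s)f(s')w(s,s')\,d\nu(s)\,d\nu(s')$ for a fixed $w\in L^1(\nu\otimes\nu)$. If $L$ were not averaging, the construction above would give an orthogonal sequence with $|f_j|\le1$ and $E|If_j|\ge2\delta$. But the functions $f_j\otimes f_j$ are bounded and orthogonal, so their integrals against $w$ tend to zero. This is a contradiction.

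For the second statement, fix $\mathcal V$. Lyapunov's convexity theorem gives a $\{-1,1\}$-valued function $f$ of the baseline covariate that is orthogonal to $\mathcal V$. It has $|If|=1$. ∎

### S1.4 Proof of Theorem 2

For the lower bound, choose $N$ orthogonal functions successively with $|f_j|\le1$ and $E|If_j|\ge\delta_N/2$, and apply Lemma 4.

For the upper bound, let $\epsilon=\delta_N+(N/n)^{1/4}$. We may assume that $\epsilon<1/2$. Take the net $g_1,\dots,g_M$ of Lemma 1, so that $\log(2M)\le Cn\epsilon^2$. Split the sample into three nearly equal folds. By Hoeffding's inequality, the largest sampling error among $M^2$ bounded averages has expectation at most $C\epsilon$.

We first estimate $r$ by the minimum distance method of Yatracos (1985). Put $s_{jk}=\mathrm{sgn}(g_j-g_k)$, and choose $\hat\imath$ to minimize
$$
\max_{j,k}\big|\langle g_i,s_{jk}\rangle-P_n^{(1)}As_{jk}\big|
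$$
over $i$. Let $g_{i_0}$ be a net point nearest to $r$. Since $E(As_{jk})=\langle r,s_{jk}\rangle$, the criterion at $i_0$ has expectation at most $C\epsilon$. Also, $\|g_{\hat\imath}-g_{i_0}\|_1=\langle g_{\hat\imath}-g_{i_0},s_{\hat\imath i_0}\rangle$ is at most twice the criterion at $i_0$. Hence $\hat r=\max(g_{\hat\imath},e^{-B})$ satisfies $E\|\hat r-r\|_1\le C\epsilon$.

Next put $b_j=P_n^{(2)}\{Dg_j(S)/\hat r(S)\}$. By (S1), its conditional mean is $\langle\beta r/\hat r,g_j\rangle$. Therefore $E\max_j|b_j-\langle\beta,g_j\rangle|\le C\epsilon$. From a countable dense subset of $\{f:|f|\le\bar\theta B\}$, choose $\hat\beta$ to minimize $\max_j|b_j-\langle\hat\beta,g_j\rangle|$ to within $\epsilon$. For a new subject, (S1) gives
$$
E\{|A(\hat\beta-\beta)|\mid\hat\beta\}\le\sup_{g\in\mathcal G}\langle\hat\beta-\beta,g\rangle\le\max_j|\langle\hat\beta-\beta,g_j\rangle|+C\epsilon .
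$$
The right side has expectation at most $C\epsilon$. Thus $P_n^{(3)}\{Y\theta(S)^\Delta e^{-A\hat\beta}\}$ has risk at most $C\epsilon$. ∎

### S1.5 Proof of Theorem 3

*Bias.* At each $t$, expand $f=\sum_{j\ge0}f^{(j)}$ into orthogonal polynomials of degree $j$ under the law of $L_t$. Components of different degrees are uncorrelated even at different times. For equal degrees,
$$
|E\{f^{(j)}(s,L_s)f^{(j)}(t,L_t)\}|\le e^{-c_0j|t-s|}\|f^{(j)}(s,L_s)\|_P\|f^{(j)}(t,L_t)\|_P .
$$
In case 4a, both facts follow by expanding in products of standardized coordinates. In case 4b, pass to the canonical variates of $(L_s,L_t)$ and expand in products of normalized Hermite polynomials $\mathrm{He}_j$. These satisfy $E\{\mathrm{He}_j(\xi)\mathrm{He}_{j'}(\xi')\}=1(j=j')\,\mathrm{corr}(\xi,\xi')^j$ for a standard bivariate normal pair.

Integrating over $s$ and $t$, and using (S2), gives
$$
\|Af\|_P^2\le C\sum_j\|f^{(j)}\|^2/(1+j).
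$$
Apply (S1) to the partial sums of $\sum_j(1+j)g_V^{(j)}$. This yields
$$
\mathcal E(g_V):=\sum_jj\|g_V^{(j)}\|^2\le C\qquad\text{whenever }|V|\le1 .
$$

The form $\mathcal E$ has the standard representations (O'Donnell, 2014, Chapters 8 and 11)
$$
\mathcal E(f)=\frac12\int_0^1\sum_{i=1}^dE\{f(t,L_t)-f(t,L_t^{i})\}^2dt,\qquad
\mathcal E(f)=\int_0^1E|\mathrm{var}(L_t)^{1/2}\nabla f(t,L_t)|^2dt
$$
in cases 4a and 4b respectively. Here $L_t^i$ is $L_t$ with coordinate $i$ resampled. Division is Lipschitz on $[-1,1]\times[e^{-B},1]$, so in both cases
$$
\mathcal E(m_V)\le C\{\mathcal E(g_V)+\mathcal E(r)\}\le C.
$$
With $\tilde m=\sum_{j\le k}m_V^{(j)}$ we get $\|m_V-\tilde m\|^2\le C/k$. Since $\|e\|\le C$, Lemma 2 gives $E|Ae|\le Ck^{-1/2}$.

*Least squares error.* We have $N\le(d+1)^k$. By hypercontractivity (O'Donnell, 2014, Chapters 10 and 11), every polynomial $f$ of degree at most $k$ satisfies $Ef(L_t)^4\le C^k\{Ef(L_t)^2\}^2$.

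Fix $t$. Choose a basis $h_t$ of the span of $h$ such that $X=1(U\ge t)h_t(L_t)$ has $EXX^\top=\mathrm{Id}$. Put $\hat\Sigma=n^{-1}\sum_iX_iX_i^\top$ and $\xi=n^{-1}\sum_iX_ie(t,L_{i,t})$. The vector $\xi$ is centered, and hypercontractivity gives
$$
E|\xi|^2\le C^kN/n,\qquad \mathrm{pr}(\hat\Sigma\not\succeq\mathrm{Id}/2)\le4E\|\hat\Sigma-\mathrm{Id}\|_{\rm F}^2\le C^kN^2/n .
$$
When $\hat\Sigma\succeq\mathrm{Id}/2$, we have $n^{-1}|\Omega\mathbf e|^2=\xi^\top\hat\Sigma^{-1}\xi\le2|\xi|^2$. On the complementary event, use $|\Omega\mathbf e|\le|\mathbf e|$, the bound $E|\mathbf e|^2\le Cn$, and the Cauchy–Schwarz inequality. Hence $n^{-1/2}E|\Omega\mathbf e|\le C^kNn^{-1/2}$, and Lemma 2 proves (2).

For the stated choice of $k$, if $n$ is large and $\log n\ge8\log d$, then $(Cd)^k\le d^{2k}\le n^{1/4}$. This gives the claimed upper rate. In all other cases that rate is bounded away from zero, and the estimator is bounded.

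*Lower bound.* Let the coordinates be independent stationary symmetric two-state chains with correlation $e^{-c_0|t-s|}$. The $\binom dk$ products $f$ of $k$ distinct coordinates are orthonormal. Each $f(L_t)$ is again such a chain, with correlation $e^{-c_0k|t-s|}$. Thus $E(If)^2\ge c/k$.

For $t_1<t_2<t_3<t_4$, the fourth mixed moment of this chain is $e^{-c_0k(t_2-t_1)}e^{-c_0k(t_4-t_3)}$. It is one of the three nonnegative pairings of second moments, so $E(If)^4\le3\{E(If)^2\}^2$. Hölder's inequality now gives $E|If|\ge ck^{-1/2}$.

Take $k=\lceil9\log n/\log d\rceil$. For large $n$ we have $k\le d^{2/3}$, and hence $\binom dk\ge(d/k)^k\ge n^3$. Lemma 4 gives $R_n\ge ck^{-1/2}$, and (S4) covers bounded $n$.

For frozen covariates, apply Lemma 4 to all $2^d$ products, with $\delta=1$. ∎

### S1.6 Proof of Theorem 4

In this subsection, functions of $(t,l)$ are restricted to $[0,1]\times\mathcal X$ and extended by zero. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ now refer to Lebesgue measure, which is comparable to $\nu$ there by 5a. Put $\gamma_X=p_tg_X$ for a bounded $X=X(O)$, and $\rho=p_tr$. Also put
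$$
a_J^2=J^{-1/H}+K^{-1},\qquad \epsilon^2=n^{-1/(1+Hd)}+K^{-1}.
$$

By (S1), both $\|Af\|_P$ and $\|\Delta f(S)\|_P$ are at most $C\|f\|$, and $\|\gamma_X\|\le C\|X\|_P$. Assumption 5b and (S2) give, for every $J$, the first inequality in
$$
\|A(f-\Pi_Jf)\|_P\le Ca_J\|f\|,\qquad\|\gamma_X-\Pi_J\gamma_X\|\le Ca_J\|X\|_P. \tag{S5}
$$
The second follows by duality from $E(XAf)=\langle\gamma_X,f\rangle$. The kernel satisfies
$$
E\{Xk_J(s,O)\}=\Pi_J\gamma_X(s),\qquad\int f(s)k_J(s,O)\,ds=A\Pi_Jf,\qquad\int k_J(s,O)^2ds\le CJ^d. \tag{S6}
$$

*Preliminary estimates.* For the chosen $J$ we have $a_J^2+J^d/n\le C\epsilon^2$. Before truncation, and conditionally on earlier folds, the means of $\hat\rho$, $\hat A$ and $\hat m$ are
$$
\Pi_J\rho,\qquad A\Pi_J(\beta\rho/\hat\rho),\qquad \Pi_J\gamma_V/\hat\rho .
$$
By (S6), each has integrated variance at most $CJ^d/n$. Truncation can only reduce the errors. Applying (S5) to the three estimates in turn gives
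$$
E\|\hat\rho-\rho\|^2+E\|\hat A-A\beta\|_P^2+E\|\hat m-m_V\|^2\le C\epsilon^2. \tag{S7}
$$
It follows that $E\|V-YW\|_P^2\le C\epsilon^2$ and $E\|\hat m-m_0\|^2\le C\epsilon^2$.

*Bias.* Condition on folds 1–3. Write $\Pi=\Pi_{J^2}$, and let $P$ denote expectation over a new subject. Since $\psi=P(Ve^{\hat A-A\beta})$ and the exponent is bounded,
$$
\psi=P\{V(1+\hat A)\}-\langle\beta\rho,m_V\rangle+O(\|\hat A-A\beta\|_P^2).
$$
By (S1) and (S6), the mean of (3) is
$$
\bar F=P\{V(1+\hat A)\}-\langle\beta\rho,\hat m\rangle-\langle\beta\rho/\hat\rho,\ \Pi\gamma_V-\hat m\,\Pi\rho\rangle .
$$
By (S5), deleting both projections changes this by $O(a_{J^2})$. Since $\gamma_V=\rho m_V$, we obtain
$$
\bar F-\psi=\langle\beta\rho(1-\rho/\hat\rho),\ m_V-\hat m\rangle+O\big(a_{J^2}+\|\hat A-A\beta\|_P^2\big).
$$
Hence (S7) gives $E|\bar F-\psi|\le C(\epsilon^2+a_{J^2})$.

*Fluctuation.* The second moment of $F$ is at most $CJ^{2d}$. The degenerate part of the Hoeffding decomposition therefore has standard deviation at most $CJ^d/n\le C\epsilon^2$. Up to a constant, the sum of the two first-order projections of $F$ is
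$$
V+V\{\hat A-A\Pi(\beta\rho/\hat\rho)\}+A\Pi(\beta\hat m\rho/\hat\rho)-D\hat m(S)-D\,\frac{\Pi\gamma_V-\hat m\,\Pi\rho}{\hat\rho}(S).
$$
By (S5) and (S7), these five terms are within $C\epsilon$ in root mean square of
$$
YW,\qquad 0,\qquad A(\beta m_0),\qquad -Dm_0(S),\qquad 0,
$$
whose sum is $\phi$. Replacing the centered linear part by the centered average of $\phi$ thus costs at most $C\epsilon n^{-1/2}\le C\epsilon^2$.

Now average over the rotations, and note that $\epsilon^2+a_{J^2}\le C\{n^{-1/(1+Hd)}+K^{-1/2}\}$. This proves the expansion.

*Coverage.* The last term of $\hat\phi_i$ has conditional mean $A\Pi_J(\beta\hat m\rho/\hat\rho)$ and conditional variance at most $CJ^d/n$. Hence $E\{\hat\phi_i-\phi(O_i)\}^2\le C\epsilon^2$, and $\hat\sigma^2$ is uniformly consistent for $\mathrm{var}(\phi)$. Under the stated conditions, the remainder in the expansion is $o(n^{-1/2})$. The Berry–Esseen theorem for the bounded variable $\phi$ completes the proof. ∎

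### S1.7 Proof of Theorem 5

Theorem 4 gives the upper bound, and (S4) gives the first term of the lower bound.

Let $\varphi$ be a nonzero smooth function supported in $(0,1)^d$, with $|\varphi|\le1$, that is orthogonal to all polynomials of degree at most $q$. For an integer $J$, set $M=\min(K,\lceil C_1J^{1/H}\rceil)$, where $C_1$ is a large constant. For $0\le a<M$ and $z\in\{0,\dots,J-1\}^d$, define
$$
\varphi_{az}(t,l)=1\{a\le Mt<a+1\}\,\varphi(Jl-z),\qquad f_\zeta=\sum_{a,z}\sin(\zeta_{az})\varphi_{az}.
$$
The supports are disjoint, so $|f_\zeta|\le1_{\mathcal D}$. Also $\Pi_Jf_\zeta=0$.

Let $a\le Mt<a+1$. If $M=K$, then $L_t=L_{a/M}$ almost surely by 5c. Otherwise $|[t]-[a/M]|\le2/M$. In both cases $J\,E|L_t-L_{a/M}|\le CC_1^{-H}$. Consider the cube containing $L_{a/M}$. Assumption 5a and the Lipschitz property of $\varphi$ give
$$
E\max_z|I\varphi_{az}|\ge M^{-1}\Big(c_0\int|\varphi|-CC_1^{-H}\Big)\ge c/M
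$$
when $C_1$ is large enough. By the Khintchine and Cauchy–Schwarz inequalities,
$$
E|If_\zeta|\ge cE\Big\{\sum_{a,z}(I\varphi_{az})^2\Big\}^{1/2}\ge cM^{-1/2}\sum_aE\max_z|I\varphi_{az}|\ge cM^{-1/2}.
$$

We have $\|f_\zeta-f_{\zeta'}\|\le C(MJ^d)^{-1/2}|\zeta-\zeta'|$. Since $M(J^{-1/H}+K^{-1})\le C$, Assumption 5b gives
$$
M^{1/2}\|I(f_\zeta-f_{\zeta'})\|_P\le C\|f_\zeta-f_{\zeta'}\|.
$$
Lemma 3 therefore yields $R_n\ge cM^{-1/2}$ as soon as $MJ^d\ge C_2n^2$, for a constant $C_2$.

Choose the least such $J$. Then $MJ^d\le Cn^2$. Together with $M\le CJ^{1/H}$, this implies $M^{1+Hd}\le Cn^2$. Since also $M\le K$, we conclude that $M^{-1/2}\ge c\{n^{-1/(1+Hd)}+K^{-1/2}\}$. ∎

### S1.8 Verification of Assumption 5 for Special Cases

Let $L_t=\Xi_{[t]}+\Xi'_{[t]}$. Suppose that $\Xi$ is Gaussian, with
$$
\mathrm{var}(\Xi_t)\succeq c\,\mathrm{Id},\qquad \mathrm{var}(\Xi_t\mid\Xi_s)\succeq c(t-s)^{2H}\mathrm{Id}\quad(s<t),
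$$
and that $\Xi'$ is any process independent of $\Xi$. Then $p_t$ is bounded on $\mathbb R^d$. We verify 5b. For the three examples in Section 5, these variance conditions, 5a and 5c all follow directly from the covariance functions.

Let $f$ be as in 5b, and write $f_t=f(t,\cdot)$. For $s<t$ put $v^2=c([t]-[s])^{2H}$. The pair $(L_s,L_t)$ has the law of $(L_s,R+v\xi)$, where $\xi$ is standard Gaussian and independent of $(L_s,R)$.

Suppose $Jv\ge1$. On each small cube, subtract from the $N(x,v^2\mathrm{Id})$ density its Taylor polynomial of degree $q$. The remainder is at most $C(Jv)^{-q-1}$ times the $N(x,4v^2\mathrm{Id})$ density. Since $\Pi_Jf=0$, it follows that
$$
|Ef_t(x+v\xi)|\le C(Jv)^{-q-1}E|f_t(x+2v\xi)| .
$$
The law of $R+2v\xi$ is that of $L_t$ convolved with a Gaussian law, so its density is bounded. The Cauchy–Schwarz inequality, applied directly when $Jv<1$, now gives
$$
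|E\{f_s(L_s)f_t(L_t)\}|\le C\min\{1,(Jv)^{-q-1}\}\,\|f_s\|_{L^2(dl)}\|f_t\|_{L^2(dl)} .
$$
We have $H(q+1)>1$, and $|[t]-[s]|\ge|t-s|/2$ when $|t-s|\ge2/K$. The integral of the minimum over either time variable is therefore at most $C(J^{-1/H}+K^{-1})$. Integrating over $s$ and $t$, and using $2xy\le x^2+y^2$, proves 5b. ∎

## S2 Proofs of Lemmas

### S2.1 Proof of Lemma 1

Choose $\mathcal V$ for which the supremum defining $\delta_N$ is at most $\epsilon$. For a bounded $X=X(L)$, put $\tilde g_X(t,l)=E(X\mid L_t=l)$. By the Hahn–Banach theorem, its $L^1(\nu)$ distance from $\mathcal V$ is
$$
\sup\{E(X\,If):|f|\le1,\ f\perp\mathcal V\}\le\epsilon\|X\|_\infty .
$$

Let $m=\lceil1/\epsilon\rceil$. For $|V|\le1$ and $1\le a\le m$, put $X_a=E\{V1(a\le mU<a+1)\mid L\}$. Then $|X_a|\le B/m$ for $a<m$, $|X_m|\le1$, and
$$
\Big|g_V-\sum_{a=1}^m1(t\le a/m)\,\tilde g_{X_a}\Big|\le B/m .
$$
Every member of $\mathcal G$ is thus within $(2B+1)\epsilon$ of the space spanned by the functions $1(t\le a/m)f$ with $f\in\mathcal V$. This space has dimension at most $Nm$. The volume bound for covering a ball gives a $C\epsilon$-net, which may be taken inside $\mathcal G$, of size at most $(C/\epsilon)^{Nm}$. ∎

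### S2.2 Proof of Lemma 2

Use the filtration that contains all covariate paths at time zero and records treatments as they occur. The processes
$$
M_j(t)=\Delta_j1(U_j\le t)-\int_0^{t\wedge U_j}\lambda(s,L_{j,s})\,ds
$$
are orthogonal martingales, and $\Omega(t)$ is predictable. The projection $\Omega(t)$ fixes the vector of at-risk values of $\beta-e$. Hence, before truncation,
$$
\hat A_i-A\beta(O_i)=\sum_j\int_0^1\Omega_{ij}(t)\{\theta(t,L_{j,t})-1\}\,dM_j(t)-Ae(O_i)+\int_0^1\{\Omega(t)\mathbf e(t)\}_i\,dt .
$$
Since $\sum_{i,j}\Omega_{ij}^2\le N$, the second moment of the martingale term, averaged over $i$, is at most $CN/n$. Also $n^{-1}\sum_i|(\Omega\mathbf e)_i|\le n^{-1/2}|\Omega\mathbf e|$.

Truncation reduces the error, and the exponential is Lipschitz on bounded sets. The average of the $Y_iW_i$ has expected error at most $Cn^{-1/2}$. These facts prove the first claim.

The second claim follows from (S1) and the normal equations $\langle r\tilde m,e\rangle=0$. ∎

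### S2.3 Proof of Lemma 3

We compare two mixtures, as in Robins et al. (2009). By (S4), we may assume that $\epsilon\ge n^{-1/2}$. Let $\eta=\kappa(B-b)/4$, and let $\chi$ denote truncation to $[-1,1]$. Put
$$
\lambda_\zeta=\lambda_0+\frac{\eta f_\zeta}{\theta-1},\qquad\mu_\zeta=a(1-\Delta)\chi(If_\zeta/\epsilon),\qquad p_\zeta^\pm=\ell_{\lambda_\zeta}\pm y\mu_\zeta ,
$$
where the fraction is zero outside $\mathcal D$. The whole path is observed when $\Delta=0$, so $\mu_\zeta$ is a function of $Z$. The densities $\ell_{\lambda_\zeta}$ are bounded above and away from zero. Thus (S3) applies for a small constant $a$.

The effect under $p_\zeta^\pm$ is $\pm\Psi(\zeta)$, where
$$
\Psi(\zeta)=aE_Q\big\{e^{-\lambda_0I\theta}e^{-\eta If_\zeta}\chi(If_\zeta/\epsilon)\big\}.
$$
The map $\zeta\mapsto f_\zeta$ is odd, and $x\chi(x/\epsilon)\ge|x|-\epsilon$. Therefore
$$
-E\Psi=aE\big\{e^{-\lambda_0I\theta}\sinh(\eta If_\zeta)\chi(If_\zeta/\epsilon)\big\}\ge c(E|If_\zeta|-\epsilon)\ge c\epsilon .
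$$

By the hypothesis and (S1), the maps $\zeta\mapsto p_\zeta^\pm\in L^2$ and $\zeta\mapsto\Psi(\zeta)$ are $C\varrho$-Lipschitz. We use Gaussian concentration in the following form: if $\Phi$ is $\sigma$-Lipschitz, then $E\exp\{\Phi(\zeta)-E\Phi(\zeta)\}\le e^{\sigma^2/2}$ and $\mathrm{var}\,\Phi(\zeta)\le\sigma^2$. In particular, $E|\Psi-E\Psi|\le C\varrho$.

Since $\mu_\zeta$ is odd, both families have the same mean density $\bar p=E_\zeta\ell_{\lambda_\zeta}$, which is bounded away from zero. For either sign, let
$$
\Gamma(\zeta,\zeta')=\int(p_\zeta^\pm-\bar p)(p_{\zeta'}^\pm-\bar p)/\bar p\ \ge-1.
$$
For fixed $\zeta'$, this is centered and $C\varrho$-Lipschitz in $\zeta$. The chi-squared divergence of the mixture $E_\zeta(p_\zeta^\pm)^{\otimes n}$ from $\bar p^{\otimes n}$ is therefore
$$
E(1+\Gamma)^n-1\le Ee^{n\Gamma}-1\le e^{Cn^2\varrho^2}-1 .
$$
When $n\varrho$ is small enough, the two mixtures are within total variation distance $1/2$. Every estimator then has average risk at least
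$$
|E\Psi|/2-E|\Psi-E\Psi|\ge c\epsilon-C\varrho.
$$
Since $\varrho\le(n\varrho)\epsilon$, the last term is absorbed when $n\varrho$ is sufficiently small. ∎

### S2.4 Proof of Lemma 4

A Gaussian linear combination of the $f_j$ is unbounded, and truncating it could destroy its path integral. We avoid this with the tensor construction that Krivine (1979) used for Grothendieck's inequality.

Put $v=N^{-1/2}(f_j)_{j\le N}$ and $u=N^{-1/2}\{\mathrm{sgn}(If_j)\}_{j\le N}$. Both vectors have length at most one. The vector $v$ depends on $(t,l)$ and the vector $u$ depends on the path. Moreover,
$$
E\int_0^1u\cdot v(t,L_t)\,dt=\frac1N\sum_jE|If_j|\ge\delta.
$$

Write $\operatorname{arsinh}(x/2)=\sum_{k\ge1}a_kx^k$, so that $\sum_k|a_k|=\arcsin(1/2)<1$. Choose $k_0$ such that $|\sinh(\sum_{k\le k_0}a_kx^k)-x/2|\le\delta/4$ on $[-1,1]$. Define
$$
\tilde v=\bigoplus_{k\le k_0}|a_k|^{1/2}v^{\otimes k},\qquad\tilde u=\bigoplus_{k\le k_0}\mathrm{sgn}(a_k)|a_k|^{1/2}u^{\otimes k}.
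$$
These vectors have length at most one, and $\tilde u\cdot\tilde v=\sum_{k\le k_0}a_k(u\cdot v)^k$.

For $|w|\le1$ let $\Phi_\zeta(w)=e^{(|w|^2-1)/2}\sin(\zeta\cdot w)$, and put $f_\zeta=\Phi_\zeta(\tilde v)$. This is odd in $\zeta$ and satisfies $|f_\zeta|\le1_{\mathcal D}$. The Gaussian characteristic function gives
$$
E_\zeta\{\Phi_\zeta(\tilde u)\Phi_\zeta(\tilde v)\}=e^{-1}\sinh(\tilde u\cdot\tilde v).
$$
Consequently,
$$
E|If_\zeta|\ge E\{\Phi_\zeta(\tilde u)\,If_\zeta\}\ge e^{-1}(\delta/2-\delta/4)=\delta/(4e).
$$

It remains to bound the Lipschitz constant. By duality, the hypothesis says that $|\int gv\,d\nu|^2\le\|g\|^2/N$ for all $g\in L^2(\nu)$. Apply this to $g$ times each coordinate of $v^{\otimes(k-1)}$, and sum over the coordinates. Since $|v|\le1$, the same inequality holds for $v^{\otimes k}$, and hence for $\tilde v$. By duality again,
$$
\|f_\zeta-f_{\zeta'}\|\le\|(\zeta-\zeta')\cdot\tilde v\|\le N^{-1/2}|\zeta-\zeta'| .
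$$
Finally, $\|If\|_P\le\|f\|$ for every $f$. Lemma 3 therefore applies with $\epsilon=\delta/(8e)$ and $\varrho=C/(\delta N^{1/2})$. ∎
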